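# A Short Proof That Polynomials with Few Partial Derivatives Are Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Klivans and Shpilka that a polynomial whose partial derivatives span a space of low dimension can be learned exactly from membership and equivalence queries. The original proof bounds the rank of a Hankel matrix and then invokes a learning algorithm for multiplicity automata. We prove both steps using only Lagrange interpolation and Gaussian elimination. Our learner remembers nothing but its counterexamples. Its analysis is one lemma, which implies that every counterexample imposes a new linear condition on a fixed low-dimensional space.

## 1 Introduction

Suppose that we can evaluate an unknown polynomial $f$ wherever we like, and that each time we propose a wrong hypothesis we are shown a point where it errs. When can we recover $f$ in much less time than it takes to list its monomials? Klivans and Shpilka [10] showed that it suffices for the partial derivatives of $f$ to span a space of small dimension. Their approach covers several models that can produce exponentially many monomials, among them set-multilinear depth-3 circuits and read-once oblivious branching programs.

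Their proof has two parts. The first, their main technical theorem [10, Theorem 17], bounds the rank of each block of the Hankel matrix of $f$ by a dimension of partial derivatives. The second, quoted as [10, Theorem 4], says that polynomials of small Hankel rank are learnable. It is due to Beimel *et al.* [2], following [1, 3, 13], and it contains most of the work.

### 1.1 Our Results

We prove both parts from first principles.

- The rank of the $k$-th Hankel block is at most the dimension of the span of the derivatives in the first $k$ variables. It is exactly the dimension that remains when those variables are then set to zero (Theorem 5).
- An $n$-variate polynomial of individual degree at most $d$ and Hankel rank $R$ can be learned deterministically in time $\mathrm{poly}(n,d,R)$, with at most $R+1$ equivalence queries, over finite and infinite fields alike. As in [10], the output is a multiplicity automaton of size at most $R$ (Theorem 8).

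One clause of [10, Theorem 17], an equality for multilinear polynomials, is false as printed (Example 6). The exact formula above replaces it and holds without multilinearity. The learning results of [10] need only the inequality.

### 1.2 Our Techniques

Lagrange interpolation expresses $f$ through $d+1$ restrictions of $x_1$, each of these through $d+1$ restrictions of $x_2$, and so on. To keep the expansion small, we evaluate the restrictions on the set $T$ of past counterexamples. After each step we retain a basis and replace the other restrictions by the linear combinations that match them on $T$.

Interpolation is exact, so the result can be wrong at a point $c$ only if some linear relation among restrictions holds on $T$ and fails at $c$. We regard the restrictions of all lengths as members of one space $V$ of functions on $\mathbb{F}^n$. Adding $c$ to $T$ then shrinks the subspace of $V$ that vanishes on $T$, and this can happen at most $\dim V$ times.

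### 1.3 The Relationship to Earlier Proofs

The shortest proofs we know of the automata learning theorem are of two kinds, both descended from Angluin's algorithm [1].

Proofs of the first kind, such as those of Kaznatcheev and Panangaden [9] and Worrell [15], follow [2] in carrying an invertible Hankel submatrix from round to round. They initialize this matrix, locate a position in each counterexample at which the hypothesis goes wrong, extract a new row and column, and prove that invertibility is preserved.

The second kind is closest to ours. Van Heerdt, Kupke, Rot and Silva [5], adapting an idea of Maler and Pnueli [11], add every suffix of the counterexample to an observation table and, over a field, measure progress by dimension. They use one termination argument for the inner loop that closes the table and another for the counterexamples. The latter rests on a lemma about suffixes imported from earlier work.

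Both kinds work over a finite alphabet, in time that grows with its size. Polynomials over large or infinite fields need a further argument, given in [2].

The proof below has no invariant to carry between rounds, no search through a counterexample, and no closing loop. It also needs no separate treatment of large fields, since Lemma 7 applies directly to every point of $\mathbb{F}^n$. These savings use the fact that all inputs have length $n$, as they do in [10]. We do not treat automata on words of unbounded length.

The ingredients are known. Building a branching program from one basis per level goes back to Nisan [12], and Raz and Shpilka [14] prune to a basis level by level for identity testing. Spans of restrictions are Saptharishi's *evaluation dimension*, reported by Forbes and Shpilka [4, Section 6]. Our proof of Theorem 5 is the standard comparison of restrictions with coefficients, which also underlies the matrix factorization in [10]. Reconstruction of branching programs from random points or hitting sets appears in [4, 7, 8]. Counting mistakes by dimension is the usual analysis of the closure algorithm for subspaces (cf. [6]).

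Our contribution is Lemma 7, which says where the level-by-level construction is correct for an *arbitrary* test set, and the short proof that results from it.

### 1.4 Organization

Section 2 fixes notation. Section 3 contains the whole proof. Section 4 derives the circuit applications of [10].

## 2 Preliminaries

Throughout, $f\in\mathbb{F}[x_1,\dots,x_n]$ has degree at most $d$ in each variable, and $S\subseteq\mathbb{F}$ is a set of $d+1$ elements. The existence of $S$ is our only assumption on the field. In [10] the characteristic is zero or exceeds the individual degree, so there one may take $S=\{0,\dots,d\}$. We write $\circ$ for concatenation and $\varepsilon$ for the empty string.

### 2.1 The Learning Model

The learner is given $n$ and $S$. A *membership query* at $c\in\mathbb{F}^n$ returns $f(c)$. An *equivalence query* on a hypothesis $h$ returns a point $c\in\mathbb{F}^n$ with $h(c)\ne f(c)$, or accepts if there is none. Field operations take unit time.

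### 2.2 Multiplicity Automata and Hankel Matrices

Our hypotheses have the form
$$h=A_1(x_1)A_2(x_2)\cdots A_n(x_n)\,\gamma .$$
Here $A_k$ is a matrix of univariate polynomials of degree at most $d$, with rows indexed by a set $B_{k-1}$ and columns by a set $B_k$. The set $B_0$ is a singleton and $\gamma\in\mathbb{F}^{B_n}$. Empty sums are zero, so $h=0$ if some $B_k$ is empty.

Such a product is a multiplicity automaton with $\sum_k|B_k|$ states. It starts in $B_0$, moves from $a\in B_{k-1}$ to $b\in B_k$ on the letter $\sigma$ with weight $A_k(\sigma)_{a,b}$, and has final weights $\gamma$.

**Definition 1.** *For $0\le k\le n$, the Hankel block $H_k$ is the matrix whose entry in row $a\in\mathbb{F}^k$ and column $y\in\mathbb{F}^{n-k}$ is $f(a\circ y)$. Let $r_k=\operatorname{rank}(H_k)$. The Hankel rank of $f$ is $R=\sum_{k=0}^n r_k$.*

### 2.3 Partial Derivatives

For a monomial $M=\prod_i x_i^{e_i}$, let $\partial/\partial M$ be the linear map sending $\prod_i x_i^{m_i}$ to $\prod_i\binom{m_i}{e_i}x_i^{m_i-e_i}$. This is the normalized derivative of [10], and it is defined in every characteristic.

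**Definition 2.** *Let $\mathrm{rank}_k(f)$ be the dimension of the span of all $\partial f/\partial M$, where $M$ is a monomial in $x_1,\dots,x_k$ (including $M=1$).*

### 2.4 Restrictions

**Definition 3.** *For $a\in\mathbb{F}^k$ let $f_a=f(a_1,\dots,a_k,x_{k+1},\dots,x_n)$, regarded as a polynomial in all $n$ variables. Let*
$$V_k=\operatorname{span}\{f_a : a\in\mathbb{F}^k\},\qquad V=V_0+\dots+V_n .$$

Thus $f_\varepsilon=f$, and $f_a$ is the constant $f(a)$ when $a\in\mathbb{F}^n$. Any value $f_a(t)$ costs one membership query.

For $s\in S$ let $\ell_s(x)=\prod_{s'\in S\setminus\{s\}}\frac{x-s'}{s-s'}$.

**Fact 4** (Lagrange interpolation). *If $g$ has degree at most $d$ in $x_k$, then $g=\sum_{s\in S}\ell_s(x_k)\,g|_{x_k=s}$. In particular, for $a\in\mathbb{F}^{k-1}$,*
$$f_a=\sum_{s\in S}\ell_s(x_k)\,f_{a\circ s}.\tag{1}$$

Indeed, the two sides have degree at most $d$ in $x_k$ and agree at $d+1$ values of $x_k$. Applying the fact to each variable shows that a polynomial of individual degree at most $d$ is determined by its values. Row $a$ of $H_k$ lists the values of $f_a$, so
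$$\dim V_k=r_k\qquad\text{and}\qquad\dim V\le R.\tag{2}$$

## 3 From Partial Derivatives to Learnability

We begin with the rank bound.

**Theorem 5.** *For every $0\le k\le n$, with $M$ ranging over the monomials in $x_1,\dots,x_k$,*
$$\operatorname{rank}(H_k)=\dim\operatorname{span}\Big\{\tfrac{\partial f}{\partial M}\Big|_{x_1=\dots=x_k=0}\Big\}\le\mathrm{rank}_k(f).$$

*Proof.* The inequality holds because setting variables to zero is a linear map.

For the equality, write $f=\sum_M M\,q_M$ with $q_M\in\mathbb{F}[x_{k+1},\dots,x_n]$. Applying $\partial/\partial M$ and setting $x_1=\dots=x_k=0$ leaves exactly $q_M$. By (2), it suffices to show that the $q_M$ span $V_k$. Each $f_a=\sum_M M(a)\,q_M$ lies in their span. Conversely, $k$ applications of (1) give $f=\sum_{a\in S^k}\ell_{a_1}(x_1)\cdots\ell_{a_k}(x_k)\,f_a$, and comparing coefficients of $M$ shows that $q_M\in V_k$. □

**Example 6.** *Theorem 17 of [10] also asserts that $\operatorname{rank}(H_k)=\mathrm{rank}_k(f)$ for multilinear $f$. Take $f=x_1x_2x_3$ and $k=2$. The entries of $H_2$ are $a_1a_2\cdot y$, so its rank is $1$. But the derivatives $x_2x_3$, $x_1x_3$ and $x_3$ are linearly independent. The substitution of zeros in Theorem 5 therefore cannot be omitted, even for multilinear $f$.*

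Next we build a hypothesis from an arbitrary finite set $T\subseteq\mathbb{F}^n$. Write $g|_T$ for the vector of values of $g$ on $T$.

**Procedure** $\mathrm{Fit}(T)$. Let $B_0=\{\varepsilon\}$. For $k=1,\dots,n$:

1. Query the vectors $f_{a\circ s}|_T$ for all $a\in B_{k-1}$ and $s\in S$. Choose among them a basis $\{f_b|_T : b\in B_k\}$ of their span, and find scalars $\lambda_{a,s,b}$ with
$$f_{a\circ s}=\sum_{b\in B_k}\lambda_{a,s,b}\,f_b\quad\text{on }T.\tag{3}$$
2. Set $A_k(x_k)_{a,b}=\sum_{s\in S}\lambda_{a,s,b}\,\ell_s(x_k)$.

Return $h=A_1(x_1)\cdots A_n(x_n)\,\gamma$, where $\gamma=(f(b))_{b\in B_n}$.

Let $Z(T)$ be the subspace of $V$ consisting of the polynomials that vanish on $T$.

**Lemma 7.** *Let $h=\mathrm{Fit}(T)$ and $c\in\mathbb{F}^n$. If every member of $Z(T)$ vanishes at $c$, then $h(c)=f(c)$.*

*Proof.* The difference of the two sides of (3) lies in $Z(T)$, so (3) also holds at $c$. Together with (1) this gives, for every $a\in B_{k-1}$,
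$$f_a(c)=\sum_{s\in S}\ell_s(c_k)\,f_{a\circ s}(c)=\sum_{b\in B_k}A_k(c_k)_{a,b}\,f_b(c).$$
So the vectors $v_k=(f_b(c))_{b\in B_k}$ satisfy $v_{k-1}=A_k(c_k)\,v_k$. Since $v_0=f(c)$ and $v_n=\gamma$, we get $f(c)=h(c)$. □

The learning theorem follows.

**Theorem 8.** *There is a deterministic algorithm that learns $f$ exactly, with at most $R+1$ equivalence queries, in time polynomial in $n$, $d$ and $R$. In particular, the time is polynomial in $n$, $d$ and $\max_k\mathrm{rank}_k(f)$. For $f\neq0$, the output is a multiplicity automaton with at most $R$ states.*

*Proof.* Start with $T=\emptyset$. Submit $\mathrm{Fit}(T)$ as an equivalence query, add the counterexample to $T$, and repeat until the hypothesis is accepted.

By Lemma 7, each counterexample $c$ satisfies $Z(T\cup\{c\})\subsetneq Z(T)$. Since $Z(\emptyset)=V$ has dimension at most $R$, there are at most $R$ counterexamples. The accepted hypothesis has the same values as $f$ and individual degree at most $d$, so it equals $f$.

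For $k\ge1$, the polynomials $f_b$ with $b\in B_k$ lie in $V_k$ and are independent on $T$, so $|B_k|\le r_k$. Also $|B_0|=1=r_0$ if $f\ne0$. This bounds the number of states. It also shows that step 1 is Gaussian elimination on at most $(d+1)(R+1)$ vectors of length $|T|\le R$, so each call to $\mathrm{Fit}$ takes polynomial time. Finally, $R\le\sum_k\mathrm{rank}_k(f)$ by Theorem 5. □

### 3.1 Discussion

The proof is now complete. We add three remarks on its scope.

*Finite alphabets.* For an arbitrary function $f:\Sigma^n\to\mathbb{F}$ with $\Sigma$ finite, take $S=\Sigma$ and let $\ell_s$ be the indicator function of $s$. Then (1) and (2) hold, and the same proof learns $f$ in time $\mathrm{poly}(n,|\Sigma|,R)$. This is the remaining case of [10, Theorem 4].

*Membership queries.* Vectors that are independent on $T$ stay independent as $T$ grows. The learner may therefore extend its previous bases and store its answers, after which it makes at most $(d+1)R^2$ membership queries in total.

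*Unknown degree.* The learner never needs to know $R$. If $d$ is also unknown, it can try $K=1,2,4,\dots$, using the degree bound $\min(K,|\mathbb{F}|-1)$ and abandoning each trial after $K$ equivalence queries. A trial takes time $\mathrm{poly}(n,K)$ because $|B_k|\le|T|\le K$ for $k\geq 1$. Any trial with $K>\max(d,R)$ succeeds.

## 4 Learning Circuits, Branching Programs and Formulae

For completeness we derive the applications of [10], largely by the arguments used there.

Suppose that the variables are listed block by block as $X_1,\dots,X_D$, and that $f$ is *set-multilinear*, meaning that each of its monomials is $y_1\cdots y_D$ with $y_j\in X_j$. For $0\le i\le D$, let $s_i$ be the dimension of the span of the derivatives $\partial f/\partial(y_1\cdots y_i)$ with $y_j\in X_j$. The next bound gives [10, Theorem 21].

**Corollary 9.** *If $f$ is set-multilinear, then $R\le n\sum_{i=0}^D s_i$.*

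*Proof.* The part of a monomial of $f$ that lies in the first $k$ variables has the form $y_1\cdots y_i$. Only such monomials $M$ contribute to the span in Theorem 5, so $r_k\le\sum_i s_i$. For $k=0$ only $i=0$ occurs, and for $k=n$ only $i=D$, so also $r_0+r_n\le\sum_i s_i$. Now sum over $k$. □

An *algebraic branching program* is a graph with levels $0,\dots,D$, a source at level $0$ and a sink at level $D$. Its edges join consecutive levels and carry homogeneous linear forms. It computes the sum, over source-to-sink paths, of the product of the labels. It is *read-once oblivious* if the edges entering level $i$ use only $X_i$.

We use one outside result, only for item 4 below. Nisan [12] showed that a homogeneous noncommutative polynomial of degree $D$ with a noncommutative formula of size $m$ has a noncommutative algebraic branching program of size $\mathrm{poly}(m,D)$.

**Corollary 10.** *The following are exactly learnable, the ordered partition being given in items 2–4.*

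1. *Sums of $m$ products of at most $D$ linear functions, in time $\mathrm{poly}(n,m,2^D)$.*
2. *Set-multilinear depth-3 circuits $\sum_{u=1}^m\prod_{j=1}^D L_{u,j}(X_j)$, in time $\mathrm{poly}(n,m)$.*
3. *Read-once oblivious algebraic branching programs with $m$ vertices, in time $\mathrm{poly}(n,m)$.*
4. *Set-multilinear polynomials, with monomials written in block order, that have noncommutative formulae of size $m$, in time $\mathrm{poly}(n,m)$.*

*Proof.* By Theorem 8 it suffices to bound $R$.

For item 1, split each linear function into a part in $x_1,\dots,x_k$ and a part in the other variables. Expanding the products writes $H_k$ as a sum of at most $m2^D$ matrices of rank at most one.

For items 2 and 3, cut each product after $X_i$, or cut the program at level $i$. This writes $f$ as a sum of at most $m$ terms $p(X_1,\dots,X_i)\,q(X_{i+1},\dots,X_D)$. The derivatives defining $s_i$ lie in the span of the $q$'s, so $s_i\le m$ and Corollary 9 applies.

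For item 4, take Nisan's program and, for each $i$, set the variables outside $X_i$ to zero on the edges entering level $i$. This retains exactly the words $y_1\cdots y_D$ with $y_j\in X_j$, with their coefficients. The program still computes $f$, and item 3 applies. □

## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

[2] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.

[3] F. Bergadano and S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM Journal on Computing*, 25(6):1268–1280, 1996.

[4] M. A. Forbes and A. Shpilka. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. In *Proc. 54th FOCS*, 2013. arXiv:1209.2408.

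[5] G. van Heerdt, C. Kupke, J. Rot, and A. Silva. Learning weighted automata over principal ideal domains. In *Proc. FoSSaCS*, 2020. arXiv:1911.04404.

[6] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21(2):240–266, 1992.

[7] N. Kaplan, A. Shpilka, and Y. Tal. PIT and reconstruction for sums of powers. arXiv:2611.07106, 2026.

[8] N. Kayal, V. Nair, C. Saha, and S. Tavenas. Reconstruction of full rank algebraic branching programs. In *Proc. 32nd CCC*, 2017.

[9] A. Kaznatcheev and P. Panangaden. Weighted automata are compact and actively learnable. *Information Processing Letters*, 2021. arXiv:2011.10498.

[10] A. R. Klivans and A. Shpilka. Learning restricted models of arithmetic circuits. *Theory of Computing*, 2(10):185–206, 2006. Theorem numbers refer to the authors' consecutively numbered version.

[11] O. Maler and A. Pnueli. On the learnability of infinitary regular sets. *Information and Computation*, 118(2):316–326, 1995.

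[12] N. Nisan. Lower bounds for non-commutative computation. In *Proc. 23rd STOC*, pages 410–418, 1991.

[13] H. Ohnishi, H. Seki, and T. Kasami. A polynomial time learning algorithm for recognizable series. *IEICE Transactions on Information and Systems*, E77-D(10):1077–1085, 1994.

[14] R. Raz and A. Shpilka. Deterministic polynomial identity testing in non-commutative models. *Computational Complexity*, 14(1):1–19, 2005.

[15] J. Worrell. Exactly learning weighted automata over a field. Notes, University of Oxford. www.cs.ox.ac.uk/people/James.Worrell/MA-learning.pdf.
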